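# SUBDIFFERENTIALS OF NEARLY CONVEX SUPREMA OVER NONCOMPACT UNCERTAINTY SETS UNDER GENERIC PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a compact finite-dimensional uncertainty set, Quan, An and Tammer expressed the subdifferential of a maximum of nearly convex functions on $\mathbb R^n$ through the active scenarios. We keep their relative interior condition and require upper semicontinuity only in the scenario. We remove compactness at the price of adding a Baire generic function of the scenario to the data. The formula, with a normal cone term, then holds at all points simultaneously for generic bounded Lipschitz perturbations on a complete metric space, and for generic quadratic perturbations on a closed bounded subset of a Hilbert space. For generic linear perturbations on a closed bounded subset of $\ell_r$, $1\le r<\infty$, it holds at every point where $d(r-1)<2$. Here $d$ is, roughly, the number of directions in which the perturbed supremum is neither kinked nor affine. This condition is sharp in every dimension, the critical case included. Under a Slater condition, we deduce optimality conditions with at most $n+1$ scenarios for the perturbed strictly robust counterpart.

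**Keywords.** Near convexity; Noncompact uncertainty set; Robust optimization; Subdifferential; Variational principle.

**2020 MSC.** 49J52, 90C25, 90C31, 46B20.

## 1. Introduction

In robust optimization, a decision $x\in\mathbb R^n$ is judged by its worst cost $F(x)=\sup_{\xi\in U}f(x,\xi)$ over a set $U$ of scenarios. Optimality conditions therefore rest on a description of $\partial F$, ideally one that involves only the scenarios at which the worst cost occurs. If the scenarios are sequences or functions, then even a ball of scenarios is not norm compact, and such a description may fail.

For convex data and compact $U$, the description goes back to Valadier [23]. Correa, Hantoute and López [4, 5] removed continuity in $x$, and they need compactness only for a set of almost active scenarios. For nearly convex data, finite maxima are treated in [17, 22]. Quan, An and Tammer [18, Theorem 2.1] obtained
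$$\partial F(x)=\operatorname{co}\bigcup_{\xi:\ f(x,\xi)=F(x)}\partial_xf(x,\xi)\tag{1.1}$$
at relative interior points of the domain, for compact $U\subset\mathbb R^m$. They assume a relative interior condition, joint upper semicontinuity, a uniform Lipschitz condition and a condition on directional derivatives. The known formulas for arbitrary $U$ take another form. They use $\varepsilon$-subdifferentials and closures [2, 12], or ideal scenarios from a compactification [6].

Variational principles replace compactness by a small perturbation [7, 9, 20]. Applied to $f(x,\cdot)$, they treat one decision $x$ at a time. In their parametric versions, the perturbation depends on $x$ [8, 11], or the conclusion concerns a generic set of $x$ [21]. Principles for supinf problems concern their solutions [10]. Formula (1.1), however, matters most at the kinks of $F$, which form a meager set that moves with the perturbation.

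Our objective is to obtain (1.1), with a normal cone term, for
$$F_p(x)=\sup_{\xi\in U}\{f(x,\xi)+p(\xi)\},$$
where one perturbation $p$ serves all decisions. We assume the relative interior condition of [18] and upper semicontinuity in $\xi$. The results are the following.

- The formula holds on the whole domain for generic bounded Lipschitz $p$ if $U$ is a complete metric space. The same is true for generic quadratic $p$ if $U$ is closed and bounded in a Hilbert space (Theorem 2.1).
- For generic linear $p$ and closed bounded $U\subset\ell_r$, the formula holds wherever $d_{F_p}(x)(r-1)<2$, whatever the value of $n$. The number $d_{F_p}(x)$, introduced in Definition 2.2, is at most $n-\dim\partial F_p(x)$, so kinks are the favorable points. This is a case of our main result, Theorem 2.2.
- This condition is sharp, even when $U$ is a ball and $f$ is convex in $x$ and Lipschitz on bounded sets (Theorem 3.1).

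For example, on closed bounded subsets of $\ell_2$, generic linear perturbations guarantee the formula at all points exactly when $n=1$. They guarantee it at all points where the supremum is attained exactly when $n\le2$.

Section 2 proves the subdifferential formulas, and Section 3 proves sharpness. Section 4 treats strictly robust counterparts, and Section 5 concludes.

Throughout, $\mathbb B_R$ is the closed Euclidean ball of radius $R$ about $0\in\mathbb R^n$, $\delta_S$ is the indicator function of $S$, $\dim S:=\dim\operatorname{aff}S$, and $a_+:=\max\{a,0\}$. A set is *residual* if it contains a dense $G_\delta$ set, and "generic" refers to such a set. A sequence is *$\varepsilon$-separated* if any two of its terms are at distance at least $\varepsilon$.

## 2. Subdifferential of the Supremum of Nearly Convex Functions

**Definition 2.1.** (see [17, 18]) A set $S\subset\mathbb R^n$ is *nearly convex* if it lies between a convex set and its closure. A function is *nearly convex* if its epigraph is. For a proper function $\varphi$ and $x\in\operatorname{dom}\varphi$,
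$$\partial\varphi(x):=\{u\mid \varphi(y)\ge\varphi(x)+\langle u,y-x\rangle\text{ for all }y\in\mathbb R^n\}.$$
The normal cone to $S$ at $x\in S$ is $N(x;S):=\partial\delta_S(x)$.

**Definition 2.2.** If $\partial\varphi(x)\ne\emptyset$, put
$$A_\varphi(x):=\{y\mid\varphi(y)=\varphi(x)+\langle u,y-x\rangle\text{ for all }u\in\partial\varphi(x)\}.$$
The *curved dimension* of $\varphi$ at $x$ is
$$d_\varphi(x):=n-\dim\partial\varphi(x)-\dim A_\varphi(x).$$
If $\partial\varphi(x)=\emptyset$, put $d_\varphi(x):=0$.

The linear spaces parallel to $\partial\varphi(x)$ and $A_\varphi(x)$ are orthogonal, so $0\le d_\varphi(x)\le n$. The curved dimension is $0$ for polyhedral convex functions and $n$ for $\|\cdot\|^2$. The number $n-\dim\partial\varphi(x)$ is the dimension of the $\mathcal U$-space of [13].

**Definition 2.3.** (see [14]) The *modulus of asymptotic uniform smoothness* of a Banach space $X\neq\{0\}$ is
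$$\bar\rho_X(t):=\sup_{\|p\|=1}\ \inf_Y\ \sup_{q\in B_Y}\|p+tq\|-1,$$
where $Y$ ranges over the closed finite-codimensional subspaces of $X$, and $B_Y$ is the closed unit ball of $Y$.

We use three known results.

**Proposition 2.1.** (see [1, 17]) *Let $\varphi$ be proper and nearly convex. Then its lower semicontinuous (l.s.c.) hull $\bar\varphi$ is proper and convex, and $\varphi=\bar\varphi$ on $\operatorname{ri}\operatorname{dom}\varphi=\operatorname{ri}\operatorname{dom}\bar\varphi$. Moreover,*
$$\operatorname{ri}\operatorname{epi}\varphi=\{(x,\alpha)\mid x\in\operatorname{ri}\operatorname{dom}\varphi,\ \alpha>\varphi(x)\}.$$

**Proposition 2.2.** (see [19, Theorems 16.5 and 23.8])

(i) *If a supremum of proper l.s.c. convex functions on $\mathbb R^n$ is proper, then each of its affine minorants is a limit of convex combinations of affine minorants of those functions.*

(ii) *If the relative interiors of the domains of finitely many proper convex functions have a common point, then the subdifferential of their sum is the sum of their subdifferentials.*

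**Proposition 2.3.** (see [3]) *If a Banach space $E$ has the Radon–Nikodým property, then every continuous, weak-star l.s.c. convex function on $E^*$ is Fréchet differentiable on a residual set.*

Let $U$ be a nonempty complete metric space and $f:\mathbb R^n\times U\to\mathbb R\cup\{\infty\}$. For a bounded continuous function $p:U\to\mathbb R$, put
$$F_p(x):=\sup_{\xi\in U}\{f(x,\xi)+p(\xi)\},\qquad \widehat U_p(x):=\{\xi\in U\mid f(x,\xi)+p(\xi)=F_p(x)\}.$$
The sets $D:=\operatorname{dom}F_p$ and $\Omega:=\operatorname{ri}D$ do not depend on $p$. The following conditions are in force throughout this section.

**(H1)** Each $f(\cdot,\xi)$ is proper and nearly convex, and $\bigcap_{\xi\in U}\operatorname{ri}\operatorname{epi}f(\cdot,\xi)\ne\emptyset$.

**(H2)** For each $x\in\Omega$, the function $f(x,\cdot)$ is upper semicontinuous.

At points $x\in D$, we study the formula
$$\partial F_p(x)=\operatorname{co}\Big(\bigcup_{\xi\in\widehat U_p(x)}\partial_xf(x,\xi)\Big)+N(x;D).\tag{2.1}$$
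The inclusion $\supset$ follows at once from the definitions.

Let $g_\xi$ be the l.s.c. hull of $f(\cdot,\xi)$, and put $G_p:=\sup_\xi\{g_\xi+p(\xi)\}$. Then $G_p\le F_p$, and $G_p(x)$ is jointly convex in $(x,p)$. By (H1) and Proposition 2.1, we can fix a point $x_0\in D\cap\bigcap_\xi\operatorname{ri}\operatorname{dom}g_\xi$.

The proofs of the theorems rest on four lemmas.

**Lemma 2.1.** *We have $\Omega=\operatorname{ri}\operatorname{dom}G_p\subset\bigcap_\xi\operatorname{ri}\operatorname{dom}g_\xi$ and $\overline D=\overline\Omega$. On $\Omega$, we have $f(\cdot,\xi)=g_\xi$ and $F_p=G_p$.*

*Proof.* Let $C:=\operatorname{dom}G_p\supset D$. Each point of $\operatorname{ri}C$ has the form $(1-t)x_0+ty$ with $y\in C$ and $0\le t<1$. It therefore lies in every $\operatorname{ri}\operatorname{dom}g_\xi$. By Proposition 2.1, $f(\cdot,\xi)=g_\xi$ and $F_p=G_p$ on $\operatorname{ri}C$. Hence $\operatorname{ri}C\subset D\subset C$, and the assertions follow. □

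We will use the following observation several times. Let $g$ be convex and finite on $\Omega$. If an affine function is at most $g$ on $\Omega$, then it is at most $g$ on $\overline\Omega$, by convexity along segments starting in $\Omega$.

The next lemma shows what a failure of (2.1) forces. The limiting argument in the first half of its proof follows [4].

**Lemma 2.2.** *Suppose that $u\in\partial F_p(x)$ does not belong to the right-hand side of (2.1), and put $L_u(y):=F_p(x)+\langle u,y-x\rangle$. Then there are $\lambda,\varepsilon>0$, an $\varepsilon$-separated sequence $(\xi_k)$ in $U$, and finitely supported nonnegative measures $\mu_j$ on $U$ with the following property. For each $R>0$, there is a sequence $\eta_j\to0$ such that*
$$G_{p+q}(y)\ge L_u(y)+\lambda q(\xi_k)+\int q\,d\mu_j-\eta_j\tag{2.2}$$
*for all $k\ge j$, all $y\in\mathbb B_R$ and all bounded continuous $q$.*

*Proof.* By Lemma 2.1 and the observation above,
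$$L_u\le G_p=\sup_\xi\{g_\xi+\delta_{\overline\Omega}+p(\xi)\}.$$
Proposition 2.2(i) and Carathéodory's theorem give
$$L_u=\lim_{k\to\infty}\sum_{i=1}^{n+2}\lambda_i^ka_i^k.$$
Here $\lambda_i^k\ge0$, $\sum_i\lambda_i^k=1$, and each $a_i^k$ is affine with $a_i^k\le g_{\xi_i^k}+p(\xi_i^k)$ on $\overline\Omega$ for some $\xi_i^k\in U$.

For $y\in\Omega$, each term $\lambda_i^ka_i^k(y)$ is at most $|G_p(y)|$, and the sum of the terms converges. So each term is bounded in $k$. The set $\Omega$ contains an affine basis of $\operatorname{aff}D$. Passing to a subsequence, we may thus assume that $\lambda_i^k\to\lambda_i$ and that $\lambda_i^ka_i^k$ converges uniformly on bounded subsets of $\operatorname{aff}D$.

Let $J:=\{i\mid\lambda_i>0\}$. For $i\notin J$, the limit of $\lambda_i^ka_i^k$ is nonpositive on $\overline\Omega$. For $i\in J$, let $a_i$ be an affine function on $\mathbb R^n$ that equals $\lim_ka_i^k$ on $\operatorname{aff}D$. Then
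$$a_i\le G_p\quad(i\in J)\qquad\text{and}\qquad L_u\le\sum_{i\in J}\lambda_ia_i\qquad\text{on }\overline\Omega.\tag{2.3}$$
Since $G_p(x)\le F_p(x)=L_u(x)$, it follows that
$$a_i(x)=F_p(x)\quad(i\in J),\qquad u-\sum_{i\in J}\lambda_i\nabla a_i\in N(x;D).\tag{2.4}$$

Suppose that all the sequences $(\xi_i^k)_k$, $i\in J$, are totally bounded. By completeness, we may assume that $\xi_i^k\to\bar\xi_i\in U$. By (H2), $a_i\le g_{\bar\xi_i}+p(\bar\xi_i)$ on $\Omega$, and hence on $\overline\Omega$. Thus
$$F_p(x)=a_i(x)\le g_{\bar\xi_i}(x)+p(\bar\xi_i)\le f(x,\bar\xi_i)+p(\bar\xi_i)\le F_p(x).$$
So $\bar\xi_i\in\widehat U_p(x)$, and Proposition 2.2(ii) gives
$$\nabla a_i\in\partial(g_{\bar\xi_i}+\delta_{\overline\Omega})(x)=\partial g_{\bar\xi_i}(x)+N(x;D)\subset\partial_xf(x,\bar\xi_i)+N(x;D).$$
Together with (2.4), this contradicts the choice of $u$.

After relabeling and passing to a subsequence, we therefore have $1\in J$, and $\xi_k:=\xi_1^k$ is $\varepsilon$-separated for some $\varepsilon>0$. Put $\lambda:=\lambda_1$. Let $\mu_j$ be the sum of the masses $\lambda_i$ placed at $\xi_i^j$, $i\in J\setminus\{1\}$.

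On $\overline\Omega$, we have $G_{p+q}\ge a_i^l+q(\xi_i^l)$ for all $i$ and $l$. Average these inequalities with the weights $\lambda_i$, taking $l=k$ for $i=1$ and $l=j$ otherwise. By (2.3), we obtain (2.2) on $\overline\Omega\cap\mathbb B_R$, with $\eta_j$ the supremum of $|a_i^l-a_i|$ on this set over $i\in J$ and $l\ge j$. Outside $\overline\Omega$, the left-hand side of (2.2) is infinite. □

To treat all pairs $(x,u)$ at once, we use Minty's parameter $w=x+u$ (see [16]) and a truncated Moreau envelope. For integers $R>\|x_0\|$, put
$$M_R(w,p):=\min_{y\in\mathbb B_R}\Big\{G_p(y)+\tfrac12\|y-w\|^2\Big\},\qquad I_R(p):=\int_{\mathbb B_{2R}}M_R(w,p)\,dw.$$
Both functions are finite, convex in $p$, and Lipschitz in $p$ for the supremum norm, uniformly in $w$. Also, $M_R(\cdot,p)$ is $3R$-Lipschitz on $\mathbb B_{2R}$. For an affine function $L$ with gradient $v$, we have
$$L(y)+\tfrac12\|y-w\|^2=L(w)-\tfrac12\|v\|^2+\tfrac12\|w-y-v\|^2.\tag{2.5}$$

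When $U$ is a bounded subset of a Banach space $E$, we regard elements of $E^*$ as functions on $U$. A closed subspace $X\subset E^*$ is called *norming* if $\|\xi\|=\sup_{q\in B_X}q(\xi)$ for all $\xi\in E$.

**Lemma 2.3.** *Let $U$ be closed and bounded in a Banach space $E$, and let $X\subset E^*$ be norming. Suppose that (2.1) fails for $p\in E^*$ at $x\in D$, and put $d:=d_{F_p}(x)$. Then there are $R$ and $c,t_0>0$ such that*
$$\sup_{q\in B_Y}\{I_R(p+tq)+I_R(p-tq)-2I_R(p)\}\ge c\,t^{1+d/2}$$
*for all $t\in(0,t_0)$ and all closed finite-codimensional subspaces $Y\subset X$.*

*Proof.* Take $u,\lambda,\varepsilon,\xi_k$ as in Lemma 2.2, and define $L_v$ in the same way for every $v\in\partial F_p(x)$. Since $L_v\le G_p\le F_p$ and $G_p$ is convex,
$$G_p=L_v\quad\text{on }\operatorname{co}A_{F_p}(x).\tag{2.6}$$
Choose bounded convex sets $A\subset\operatorname{co}A_{F_p}(x)$ and $V\subset\frac12(u+\partial F_p(x))$, each of the same dimension as the set containing it. Then $Z:=A+V$ is convex and has dimension $n-d$. Take an integer $R>\|x_0\|$ with $A\cup V\subset\mathbb B_{R-1}$.

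Fix $Y$ and $t>0$. Choose $j$ such that $2\eta_j\le\lambda\varepsilon t/20$ in (2.2). The space $E$ embeds isometrically in $X^*$. The norm of the restriction of $\zeta\in X^*$ to $Y$ is $\operatorname{dist}(\zeta,Y^\perp)$, and $Y^\perp$ is finite-dimensional.

If all the vectors $\xi_k-\xi_j$, $k>j$, were at distance less than $\varepsilon/3$ from $Y^\perp$, their approximants in $Y^\perp$ would form a bounded sequence. Two approximants would then be less than $\varepsilon/3$ apart, which contradicts $\varepsilon$-separation. So there are $k>j$ and $q\in B_Y$ with $q(\xi_k-\xi_j)\ge\varepsilon/4$.

Apply (2.2) to $tq$ with the indices $(k,j)$, and to $-tq$ with the indices $(j,j)$. The integrals cancel in the sum, which gives
$$G_{p+tq}(y)+G_{p-tq}(y')\ge L_u(y)+L_u(y')+\lambda\varepsilon t/5\qquad(y,y'\in\mathbb B_R).$$
For any $u'\in\partial F_p(x)$, joint convexity gives
$$G_{p+tq}(y)+G_{p-tq}(y')\ge2G_p\big(\tfrac{y+y'}2\big)\ge L_{u'}(y)+L_{u'}(y').$$
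Average these two inequalities and put $\kappa:=\lambda\varepsilon/10$. For all $v\in V$ and $y,y'\in\mathbb B_R$, we obtain
$$G_{p+tq}(y)+G_{p-tq}(y')\ge L_v(y)+L_v(y')+\kappa t.$$
By (2.5), it follows that
$$M_R(w,p+tq)+M_R(w,p-tq)\ge2L_v(w)-\|v\|^2+\kappa t.$$
For every $a\in A$, (2.5) and (2.6) also give
$$2M_R(w,p)\le2L_v(w)-\|v\|^2+\|w-a-v\|^2.$$
Since $M_R(w,\cdot)$ is convex, we conclude that
$$M_R(w,p+tq)+M_R(w,p-tq)-2M_R(w,p)\ge\big(\kappa t-\operatorname{dist}(w,Z)^2\big)_+.$$

For $t<2/\kappa$, the $\sqrt{\kappa t/2}$-neighborhood of $Z$ lies in $\mathbb B_{2R}$. It contains the sum of $Z$ and an orthogonal $d$-dimensional ball of that radius. Its volume is therefore at least $c't^{d/2}$, with $c'>0$ independent of $t$ and $Y$. Integration over $w$ completes the proof. □

**Lemma 2.4.** *Let $X\neq\{0\}$ be a closed subspace of $E^*$, let $s\ge1$, and suppose that $\liminf_{t\downarrow0}\bar\rho_X(t)/t^s=0$. Let $I:E^*\to\mathbb R$ be Lipschitz. For $j\in\mathbb N$, let $O_j$ be the set of all $p\in E^*$ such that*
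$$\sup_{q\in B_Y}\{I(p+tq)+I(p-tq)-2I(p)\}<t^s/j$$
*for some $t\in(0,1/j)$ and some closed finite-codimensional $Y\subset X$. Then $O_j$ is open and dense.*

*Proof.* Openness follows from the Lipschitz property. Let $\Lambda>0$ be a Lipschitz constant of $I$, and fix $p_0\in E^*$ and $\delta>0$. Choose $t\in(0,1/j)$ and then $\eta\in(0,\Lambda\delta)$ such that
$$12\Lambda\delta\,\bar\rho_X(t/\delta)+(2+4\Lambda)\eta<t^s/j.$$

For $v\in X$, put $H(v):=I(p_0+v)-2\Lambda\max\{\|v\|,\delta\}$. Then $H(v)\le I(p_0)-\Lambda\|v\|$ and $H(0)=I(p_0)-2\Lambda\delta$. Take $v$ with $H(v)>\sup_XH-\eta$. It satisfies $b:=\max\{\|v\|,\delta\}\le3\delta$.

Write $v$ as a convex combination of $v'$ and $-v'$, where $v'\in X$ and $\|v'\|=b$. Apply Definition 2.3 to $v'/b$. Since $\bar\rho_X$ is nondecreasing and unit balls are symmetric, we find $Y$ such that
$$\|v+tq\|\le b+3\delta\,\bar\rho_X(t/\delta)+\eta\qquad(q\in B_Y).$$
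For $p:=p_0+v$, the inequality $H(v\pm tq)<H(v)+\eta$ now yields
$$I(p\pm tq)-I(p)\le6\Lambda\delta\,\bar\rho_X(t/\delta)+(1+2\Lambda)\eta.$$
Hence $p\in O_j$, and $\|p-p_0\|\le3\delta$. □

We first treat nonlinear perturbations, for which the dimension plays no role.

**Theorem 2.1.** *Let (H1) and (H2) hold. Formula (2.1) holds at every $x\in D$ in each of the following cases.*

(i) *$U$ is compact and $p$ is continuous; in particular, $p=0$ is allowed.*

(ii) *$U$ is a complete metric space, and $p$ belongs to a suitable residual subset of the space $P$ of bounded Lipschitz functions, normed by $\max\{\sup|p|,\operatorname{Lip}p\}$.*

(iii) *$U$ is closed and bounded in a Hilbert space, and $p(\xi)=\langle T\xi,\xi\rangle$, where $T$ belongs to a suitable residual subset of the space $P$ of bounded self-adjoint operators.*

*Proof.* A compact space contains no separated sequence, so (i) follows from Lemma 2.2.

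In (ii) and (iii), regard elements of $P$ as functions on $U$. Let $Q_j$ be the set of all $q\in P$ that are nonnegative on $U$ and satisfy $\limsup_kq(\xi_k)\ge\gamma_j:=1/(4j^2)$ for every $1/j$-separated sequence $(\xi_k)$ in $U$.

Every nonempty finite set $S\subset U$ admits some $q\in Q_j$ with $\|q\|\le1$ and $q=0$ on $S$. In (ii), take $q=\min\{1,\operatorname{dist}(\cdot,S)\}$, and note that an open ball of radius $1/(2j)$ contains at most one $\xi_k$. In (iii), take $q(\xi)=\|\xi-\Pi\xi\|^2$, where $\Pi$ is the orthogonal projection onto $\operatorname{span}S$. A subsequence of $(\Pi\xi_k)$ converges, so $\limsup_k\|\xi_k-\Pi\xi_k\|\ge1/(2j)$.

Let $O_{R,j}$ be the set of all $p\in P$ such that
$$\sup_{w\in\mathbb B_{2R}}\{M_R(w,p+tq)-M_R(w,p)\}<t\gamma_j/j$$
for some $t>0$ and $q\in Q_j$. This set is open.

To prove density, fix $p_0\in P$ and $t>0$, and put $\eta:=t\gamma_j/(2j)$. The open sets
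$$\big\{(y,w)\mid g_\xi(y)+p_0(\xi)+\tfrac12\|y-w\|^2>M_R(w,p_0)-\eta\big\},\qquad\xi\in U,$$
cover the compact set $\mathbb B_R\times\mathbb B_{2R}$. Let $S$ index a finite subcover, take $q$ as above, and put $p:=p_0-tq$. Since $p=p_0$ on $S$,
$$M_R(w,p)\ge M_R(w,p_0)-\eta=M_R(w,p+tq)-\eta\qquad(w\in\mathbb B_{2R}).$$
Thus $p\in O_{R,j}$, and $\|p-p_0\|\le t$.

Now let $p$ belong to the residual set $\bigcap_{R,j}O_{R,j}$, and suppose that (2.1) fails at $x$. Take $u,\lambda,\varepsilon$ from Lemma 2.2. Choose $R>\max\{\|x_0\|,\|x\|,\|u\|\}$ and $j>\max\{1/\lambda,1/\varepsilon\}$. For all $q\in Q_j$ and $t>0$, passing to the limit in (2.2) gives $G_{p+tq}\ge L_u+\lambda t\gamma_j$ on $\mathbb B_R$. By (2.5),
$$M_R(x+u,p+tq)\ge F_p(x)+\tfrac12\|u\|^2+\lambda t\gamma_j\ge M_R(x+u,p)+\lambda t\gamma_j.$$
This contradicts $p\in O_{R,j}$. □

**Remark 2.1.** Part (i) contains [18, Theorem 2.1]. Condition (A1) of [18] is (H1), and (A2) implies (H2) by Lemma 2.1. The Lipschitz condition (A3) places the reference point in $\operatorname{int}D$, where $N(x;D)=\{0\}$. Part (i) is essentially the nearly convex form of results in [4, 5]. Our contribution concerns noncompact $U$.

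We now prove the main result.

**Theorem 2.2.** *Let $U$ be a closed bounded subset of a Banach space $E\ne\{0\}$, and let (H1) and (H2) hold. Let $d\ge0$ be an integer satisfying one of the following conditions:*

(i) *some norming subspace $X\subset E^*$ has $\liminf_{t\downarrow0}\bar\rho_X(t)/t^{1+d/2}=0$;*

(ii) *$d=0$ and $E$ has the Radon–Nikodým property.*

*Then, for every $p$ in a residual subset of $E^*$, formula (2.1) holds at all $x\in D$ with $d_{F_p}(x)\le d$.*

*Proof.* In case (i), apply Lemma 2.4 to each $I_R$ with $s=1+d/2$. Let $p$ belong to all the resulting sets $O_j$, of which there are countably many. Suppose that (2.1) fails at a point $x$ with $d_{F_p}(x)\le d$. By Lemma 2.3, for some $R$ the supremum in the definition of $O_j$ is at least $ct^s$, for every $Y$ and all $t<\min\{t_0,1\}$. This is impossible when $1/j<\min\{c,t_0,1\}$.

In case (ii), $G_p(y)$ is jointly l.s.c. in $(y,p)$ when $E^*$ carries the weak-star topology. Since $\mathbb B_R$ is compact, $M_R(w,\cdot)$ is weak-star l.s.c. The functions $M_R(\cdot,p)$ have a common Lipschitz constant, so the Riemann sums for $I_R$ converge uniformly on $E^*$. Hence $I_R$ is weak-star l.s.c.

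By Proposition 2.3, all the functions $I_R$ are Fréchet differentiable on a common residual set. At a point of this set, Lemma 2.3 with $X=Y=E^*$ excludes a failure of (2.1) with $d_{F_p}(x)=0$. □

**Corollary 2.1.** *Let $U$ be closed and bounded in $\ell_r$, $1\le r<\infty$, and let (H1) and (H2) hold. For every $p$ in a residual subset of $\ell_r^*$, formula (2.1) holds*

(a) *at every $x\in D$ with $d_{F_p}(x)(r-1)<2$;*

(b) *at every $x\in D$, if $n(r-1)<2$;*

(c) *at every $x\in D$ with $\widehat U_p(x)\ne\emptyset$, if $(n-1)(r-1)<2$.*

*Proof.* For $r>1$, take $X=\ell_{r'}$ with $r'=r/(r-1)$. Using for $Y$ the subspaces of sequences whose first coordinates vanish, we get $\bar\rho_X(t)\le(1+t^{r'})^{1/r'}-1\le t^{r'}$. Moreover, $r'>1+d/2$ exactly when $d(r-1)<2$. For $r=1$, take $X=c_0$, for which $\bar\rho_X(t)=0$ when $t\le1$. Theorem 2.2 now gives (a), and hence (b).

For (c), it remains to consider $d_{F_p}(x)=n$. Then $\partial F_p(x)$ is a singleton. Since $\partial F_p(x)+N(x;D)\subset\partial F_p(x)$, we have $N(x;D)=\{0\}$, and so $x\in\Omega$. By Lemma 2.1, every $\partial_xf(x,\xi)$ is nonempty. The right-hand side of (2.1) is thus a nonempty subset of the singleton $\partial F_p(x)$. □

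The next example shows that the perturbation cannot be omitted.

**Example 2.1.** Let $U=\{e_k\mid k\in\mathbb N\}$ be the set of unit coordinate vectors of $\ell_2$, and let $(y_k)$ enumerate $\mathbb Q$. For $x\in\mathbb R$, put
$$f(x,e_k):=2y_kx-y_k^2-1/k.$$
Then (H1) and (H2) hold, and $F_0(x)=x^2$. The supremum is never attained, so (2.1) fails at every point for $p=0$. By Corollary 2.1(b), it holds at every point for generic $p\in\ell_2$.

## 3. Sharpness of the Dimension Condition

This section shows that all three bounds in Corollary 2.1 are optimal. We take a dense family of tangents to a convex function and tilt each one in a new coordinate direction. This idea is adapted from Matoušek and Matoušková [15], who used it to construct a norm on Hilbert space with few points of Fréchet differentiability. To reach the critical exponent, we need the convex functions provided by the next lemma.

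**Lemma 3.1.** *Let $d\ge1$ be an integer and $s:=1+d/2$. There are convex functions $0=\psi_0\le\psi_1\le\cdots$ of a real sequence $p$, with $\psi_m$ depending only on $p_1,\dots,p_m$, such that*
$$\psi_m(p)\le4\sum_{k\le m}|p_k|^s,\qquad\sum_{k\le m}\big(\psi_{k-1}(p)+p_k-\psi_m(p)\big)_+^{d/2}\le20.\tag{3.1}$$

*Proof.* Suppose first that $d\ge2$. Let $\psi_m(p)$ be the least $t\ge\psi_{m-1}(p)$ such that
$$\sum_{k\le m}(\psi_{k-1}(p)+p_k-t)_+^{d/2}\le1.$$
These two inequalities describe $\operatorname{epi}\psi_m$, so $\psi_m$ is convex by induction. For $t\in[\psi_{l-1}(p),\psi_l(p))$, the sum over $k\le l$ exceeds $1$. Integration gives
$$\psi_m(p)\le\sum_{k\le m}\int_{\psi_{k-1}(p)}^\infty(\psi_{k-1}(p)+p_k-t)_+^{d/2}\,dt\le\sum_{k\le m}|p_k|^s.\tag{3.2}$$

Now let $d=1$. The constraint above is no longer convex, so we proceed differently.

*Step 1: the definition.* Let $\psi_m(p)$ be the minimum of
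$$\sigma_m+\sum_{k\le m}(c_k-2^{-k})$$
over $0=\sigma_0\le\sigma_1\le\dots\le\sigma_m$ and $c_k\ge2^{-k}$, subject to
$$\sum_{k\le l}\frac{(2p_k+\sigma_{k-1}-\sigma_l)_+^2}{c_k}\le1\qquad(l=1,\dots,m).\tag{3.3}$$
To obtain a feasible point, take $c_k=2^{-k}+|p_k|^{3/2}$ and choose each $\sigma_l$ in turn as small as possible. The integration used in (3.2) gives
$$\sigma_m\le\sum_{k\le m}\frac{8|p_k|^3}{3c_k}\le\frac83\sum_{k\le m}|p_k|^{3/2}.$$
This proves the first inequality in (3.1). The minimum exists because the sublevel sets are compact. The constraints are jointly convex in $(p,\sigma,c)$, so $\psi_m$ is convex.

Fix $m$, $p$ and a minimizer $(\sigma,c)$. Truncating the minimizer gives
$$\psi_m(p)-\psi_{k-1}(p)\ge\sigma_m-\sigma_{k-1}\ge0\qquad(1\le k\le m).$$
In particular, $(\psi_m)$ is nondecreasing. It now suffices to prove that
$$\sum_{k\in K}\sqrt{p_k}\le20,\qquad\text{where }K:=\{k\le m\mid\sigma_m-\sigma_{k-1}<p_k\}.$$

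Put $\theta_k(t):=(2p_k+\sigma_{k-1}-t)_+^2/c_k$ and $w_k:=\theta_k(\sigma_m)$. Then $\sum_kw_k\le1$, and $w_k\ge p_k^2/c_k>0$ for $k\in K$. Fix $j\in K$, and put
$$K_j:=\{k\in K\mid p_k\le p_j\},\qquad W_j:=\sum_{k\in K_j}w_k.$$

*Step 2: creating slack in (3.3).* Put $\tau_0=\dots=\tau_{j-1}=0$. For $l\ge j$, let $\tau_l$ be the least $\tau\ge\tau_{l-1}$ such that
$$\sum_{k\le l}\theta_k(\sigma_l+\tau-\tau_{k-1})\le1-W_j/2.\tag{3.4}$$
We claim that $\tau_m\le6p_j$.

Let $b_k:=0$ for $k\in K_j$, and $b_k:=w_k$ otherwise. Define
$$\chi_k:=(\theta_k-b_k)_+,\qquad T_l:=1-\sum_{k\le l}b_k,\qquad l(t):=\max\{l\le m\mid\sigma_l\le t\}.$$
The sequence $(T_l)$ is nonincreasing, and $T_l\ge W_j$. Every $\chi_k$ is nonincreasing and vanishes on $[\sigma_m+2p_j,\infty)$. Since $\theta_k(\sigma_l)\ge w_k\ge b_k$, (3.3) gives
$$\sum_{k\le l(t)}\chi_k(t)\le T_{l(t)}\qquad(t\ge0).\tag{3.5}$$

Let $l\ge j$ and $\tau\in[\tau_{l-1},\tau_l)$. For $k\le l$, put $t_k:=\sigma_l+\tau-\tau_{k-1}\ge\sigma_l$. Since (3.4) fails at $\tau$,
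$$\sum_{k\le l}\chi_k(t_k)>T_l-W_j/2\ge T_l/2.$$
As $T_{l(t_k)}\le T_l$, it follows that
$$\sum_{k\le l}\frac{\chi_k(t_k)}{T_{l(t_k)}}\ge\frac12.$$

Integrate this inequality over $\tau$ and sum over $l$. For fixed $k$, the intervals traced by $t_k$ for different $l\ge\max\{j,k\}$ are disjoint and lie in $[\max\{\sigma_j,\sigma_k\},\infty)$. Using (3.5) and $j\in K$, we obtain
$$\frac{\tau_m}2\le\int_{\sigma_j}^{\sigma_m+2p_j}\frac{\sum_{k\le l(t)}\chi_k(t)}{T_{l(t)}}\,dt\le\sigma_m+2p_j-\sigma_j\le3p_j.$$
This proves the claim.

*Step 3: using optimality.* If $c_j=2^{-j}$, then $p_j^2\le c_jw_j\le2^{-j}$, so $\sqrt{p_j}\le2^{-j/4}$.

Suppose that $c_j>2^{-j}$. For small $\eta>0$, replace each $\sigma_l$ by $\sigma_l+\eta\tau_l$. The left-hand side of (3.3) is unchanged for $l<j$. By (3.4) and convexity, it is at most $1-\eta W_j/2$ for $l\ge j$, and its $j$th summand is at most $4p_j^2/c_j$. Feasibility is therefore preserved if we also replace $c_j$ by $c_j/(1+\kappa\eta)$, where $\kappa:=W_jc_j/(8p_j^2)$.

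Optimality gives $\kappa c_j\le\tau_m\le6p_j$ in the limit $\eta\downarrow0$. That is, $W_jc_j^2\le48p_j^3$. Since $c_j\ge p_j^2/w_j$, we conclude that
$$\sqrt{p_j}\le7w_j/\sqrt{W_j}.$$

List $K$ in order of increasing $p_k$. Then $W_j$ is at least the partial sum of the $w_k$ up to and including $w_j$. Hence $\sum_{j\in K}w_j/\sqrt{W_j}\le\int_0^1t^{-1/2}\,dt=2$, and
$$\sum_{j\in K}\sqrt{p_j}\le14+\sum_{j\ge1}2^{-j/4}<20.$$
The proof is complete. □

**Theorem 3.1.** *Let $1\le d\le n$ be integers, and let $1<r<\infty$ satisfy $d(r-1)\ge2$. Then there are a closed ball $U\subset\ell_r$ and a function $f:\mathbb R^n\times U\to\mathbb R$ with the following properties.*

(i) *The function $f$ is convex in $x$, is jointly Lipschitz on bounded sets, and satisfies (H1) and (H2) with $D=\mathbb R^n$.*

(ii) *For every $p\in\ell_r^*$, formula (2.1) fails at some point $x$ with $d_{F_p}(x)=d$. If $d<n$, this point can be chosen with $\widehat U_p(x)\ne\emptyset$.*

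*Proof. Step 1: the construction on $\mathbb R^d$.* We have $r':=r/(r-1)\le s:=1+d/2$. With $\psi_m$ from Lemma 3.1, the function $\psi:=\sup_m\psi_m$ therefore satisfies $0\le\psi(p)\le4\|p\|^s$ on $\ell_{r'}=\ell_r^*$.

For each $m$ and each rational point of the unit ball of $(\mathbb R^m,\|\cdot\|_{r'})$, choose an affine function $\alpha(p)=\langle p,\zeta\rangle+\beta$, with $\zeta\in\mathbb R^m$, that supports $\psi_m$ at that point. Then $\beta\le\psi_m(0)=0$. The bound on $\psi_m$ over the ball of radius $2$ gives $\|\zeta\|_r\le4\cdot2^s$. The supremum of this countable family of functions $\alpha$ equals $\psi$ on the unit ball of $\ell_{r'}$.

Put $\Lambda:=4\cdot2^s+1$ and $U:=\{\xi\in\ell_r\mid\|\xi\|\le\Lambda\}$. Choose open balls $B_\nu\subset\mathbb R^d$ of radius $21\sqrt\nu$, $\nu\in\mathbb N$, such that $B_\nu$ is at distance greater than $\sqrt{\Lambda\nu+1}$ from the origin and from all the other balls.

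Consider all triples $(\alpha,\nu,y)$ with $y\in B_\nu\cap\mathbb Q^d$. Assign distinct positive integers $k$ to them, each larger than the number $m$ associated with $\alpha$. Denote the corresponding data by $\alpha_k,\zeta_k,\beta_k,\nu_k,y_k$. Then $\alpha_k\le\psi_{k-1}$. Put
$$\xi_k:=\zeta_k+e_k\in U,\qquad a_k(x):=\|x\|^2-\|x-y_k\|^2+\nu_k\beta_k,$$
where $e_k$ is the $k$th coordinate vector. Each $a_k$ is affine. The points $\xi_k$ are $1$-separated, because the $l$th coordinate of $\xi_l-\xi_k$ is $1$ when $k<l$. Define
$$f^0(x,\xi):=\max\Big\{0,\ \sup_k\big[a_k(x)-2\nu_k\|\xi-\xi_k\|\big]\Big\}.$$

This function is convex in $x$, and $0\le f^0(x,\xi)\le\|x\|^2$. For $\|x\|\le R$, the indices with $\|y_k\|\ge2R$ have $a_k(x)\le0$ and can be discarded. For the remaining indices, $y_k$ and $\nu_k$ are bounded. Thus $f^0$ is Lipschitz on bounded sets and satisfies (i). Write $F^0_p$ for its perturbed supremum.

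*Step 2: a point where the supremum is not attained.* Fix $p\in\ell_{r'}$ and a positive integer $\nu\ge\|p\|$. Put
$$\bar p:=p/\nu,\qquad V(x):=\|x\|^2+\nu\psi(\bar p),\qquad h_k:=\big(\psi_{k-1}(\bar p)+\bar p_k-\psi(\bar p)\big)_+.$$
By (3.1), $\sum_kh_k^{d/2}\le20$. If $\nu_k=\nu$, then
$$\begin{aligned}a_k(x)+\langle p,\xi_k\rangle&=\|x\|^2-\|x-y_k\|^2+\nu\big(\alpha_k(\bar p)+\bar p_k\big)\\&\le V(x)-\|x-y_k\|^2+\nu h_k.\end{aligned}\tag{3.6}$$

Let $x\in B_\nu$. Fix $\alpha$, and take triples $(\alpha,\nu,y)$ with distinct points $y\to x$. Their indices $k$ tend to infinity, so $\bar p_k\to0$. The equality in (3.6) gives $F_p^0(x)\ge\|x\|^2+\nu\alpha(\bar p)$. Taking the supremum over $\alpha$, we obtain
$$F_p^0\ge V\quad\text{on }B_\nu.\tag{3.7}$$

The closed balls with centers $y_k$ and radii $\sqrt{\nu h_k}$ have total volume at most $20/21^d$ times the volume of $B_\nu$. A finite convex function is differentiable almost everywhere. So there is a point $\bar x\in B_\nu$, outside all these balls, at which $F_p^0$ is differentiable.

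Let $\xi\in U$, so that $\langle p,\xi\rangle\le\Lambda\nu$. By the choice of the balls $B_\nu$,
$$\langle p,\xi\rangle\le V(\bar x)-1,\qquad a_k(\bar x)+\langle p,\xi\rangle\le V(\bar x)-1\quad\text{if }\nu_k\ne\nu.$$
If $\nu_k=\nu$, then (3.6) gives
$$a_k(\bar x)-2\nu\|\xi-\xi_k\|+\langle p,\xi\rangle<V(\bar x)-\nu\|\xi-\xi_k\|.$$
At most one index $k$ has $\|\xi-\xi_k\|<1/2$. Consequently,
$$f^0(\bar x,\xi)+\langle p,\xi\rangle<V(\bar x)=F_p^0(\bar x)\qquad\text{for all }\xi\in U,\tag{3.8}$$
where the equality uses (3.7).

By (3.7) and (3.8), $\nabla F_p^0(\bar x)=2\bar x$, and the convex set $A_{F_p^0}(\bar x)$ meets $B_\nu$ only at $\bar x$. Hence $A_{F_p^0}(\bar x)=\{\bar x\}$ and $d_{F_p^0}(\bar x)=d$. By (3.8), the right-hand side of (2.1) is empty at $\bar x$. This proves the theorem for $n=d$.

*Step 3: the case $d<n$.* Write points of $\mathbb R^n$ as $(x,t,z)\in\mathbb R^d\times\mathbb R\times\mathbb R^{n-d-1}$, and put
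$$f((x,t,z),\xi):=\max\{f^0(x,\xi)+t,\ 0\}.$$
Then (i) holds, and $F_p(x,t,z)=\max\{F_p^0(x)+t,\ \Lambda\|p\|\}$. Consider the point $\tilde x:=(\bar x,\bar t,0)$ with $\bar t:=\Lambda\|p\|-F_p^0(\bar x)$.

The set $\partial F_p(\tilde x)$ is the segment joining $0$ and $(2\bar x,1,0)$. Let $(x,t,z)\in A_{F_p}(\tilde x)$. The endpoint $(2\bar x,1,0)$ forces $x\in A_{F_p^0}(\bar x)=\{\bar x\}$, and comparison with the endpoint $0$ then forces $t=\bar t$. Thus
$$A_{F_p}(\tilde x)=\{(\bar x,\bar t)\}\times\mathbb R^{n-d-1},\qquad d_{F_p}(\tilde x)=d.$$

By (3.8), $\widehat U_p(\tilde x)=\{\xi\in U\mid\langle p,\xi\rangle=\Lambda\|p\|\}$. This set is nonempty because $\ell_r$ is reflexive. For each $\xi$ in it, (3.8) gives $f^0(\bar x,\xi)+\bar t<0$, so $f(\cdot,\xi)$ vanishes near $\tilde x$. The right-hand side of (2.1) is therefore $\{0\}\ne\partial F_p(\tilde x)$. □

Theorem 3.1 shows that Corollary 2.1(a) is sharp. The choices $d=n$ and $d=n-1$ show that (b) and (c) are sharp as well.

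## 4. Application to Strictly Robust Counterpart Problems

For $i=0,\dots,m$, let $f_i:\mathbb R^n\times U_i\to\mathbb R\cup\{\infty\}$ satisfy (H1) and (H2). Suppose that each $U_i$ comes with a space $P_i$ of perturbations of one of three kinds:

- $U_i$ and $P_i$ are as in Theorem 2.1(ii);
- $U_i$ and $P_i$ are as in Theorem 2.1(iii);
- $U_i$ is closed and bounded in $\ell_r$ with $n(r-1)<2$, and $P_i=\ell_r^*$.

For $p_i\in P_i$, put $\Phi_i:=\sup_{\xi\in U_i}\{f_i(\cdot,\xi)+p_i(\xi)\}$ and $D_i:=\operatorname{dom}\Phi_i$. Let $\widehat U_i(x)$ be the corresponding set of active scenarios. Given a nearly convex set $C$ and $b\in\mathbb R^m$, the strictly robust counterpart of the perturbed data is
$$\min\Phi_0(x)\quad\text{subject to}\quad x\in C,\quad\Phi_i(x)\le b_i\quad(i=1,\dots,m).\tag{RC}$$

The formulas of Section 2 hold at all points simultaneously. As a result, the perturbations in the next theorem do not depend on $C$, on $b$, or on the solution.

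**Theorem 4.1.** *There are residual sets $\mathcal G_i\subset P_i$, with $\mathcal G_i=P_i$ when $U_i$ is compact, such that the following holds for all $p_i\in\mathcal G_i$, all nearly convex $C$ and all $b\in\mathbb R^m$.*

*Suppose that some $\hat x\in\operatorname{ri}C\cap\bigcap_{i=0}^m\operatorname{ri}D_i$ satisfies $\Phi_i(\hat x)<b_i$ for $i=1,\dots,m$. Then a feasible point $\bar x\in D_0$ solves (RC) if and only if there are at most $n+1$ triples $(i_k,\xi_k,\lambda_k)$, with $i_k\in\{0,\dots,m\}$, $\xi_k\in\widehat U_{i_k}(\bar x)$ and $\lambda_k>0$, such that*
$$\sum_{k:\ i_k=0}\lambda_k=1,\qquad\Phi_{i_k}(\bar x)=b_{i_k}\ \text{ whenever }i_k\ge1,$$
*and*
$$0\in\sum_k\lambda_k\,\partial_xf_{i_k}(\bar x,\xi_k)+N(\bar x;C)+\sum_{i=0}^mN(\bar x;D_i).\tag{4.1}$$

*Proof.* Let $\mathcal G_i$ be the set of all $p_i$ for which (2.1) holds throughout $D_i$. It has the stated properties by Theorem 2.1 and Corollary 2.1(b).

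Suppose that the conditions hold, with subgradients $v_k$ in (4.1). For every feasible $y\in D_0$,
$$0\le\sum_k\lambda_k\langle v_k,y-\bar x\rangle\le\sum_k\lambda_k\big(\Phi_{i_k}(y)-\Phi_{i_k}(\bar x)\big)\le\Phi_0(y)-\Phi_0(\bar x).$$
Thus $\bar x$ is optimal.

Conversely, let $\bar x$ be optimal, and put $b_0:=\Phi_0(\bar x)$. Let $\Psi_i\le\Phi_i$ be the l.s.c. convex function associated with $f_i$ and $p_i$ as $G_p$ is with $f$ and $p$. By Lemma 2.1, $\Psi_i=\Phi_i$ on the convex set $W:=\operatorname{ri}C\cap\bigcap_i\operatorname{ri}D_i$.

The convex system $\Psi_i<b_i$, $i=0,\dots,m$, has no solution in $W$. By the convex theorem of the alternative [19, Theorem 21.1], there are $\mu_i\ge0$, not all zero, with $\sum_i\mu_i(\Psi_i-b_i)\ge0$ on $W$. Evaluation at $\hat x$ shows that $\mu_0>0$, so we may take $\mu_0=1$.

Consider the convex function
$$\Theta:=\sum_{i:\ \mu_i>0}\mu_i(\Psi_i-b_i)+\delta_{\overline C}+\sum_{i=0}^m\delta_{\overline{D_i}}.$$
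If $\Theta(y)<\infty$, then $(1-t)\hat x+ty\in W$ for $0\le t<1$, and convexity gives $\Theta(y)\ge0$. On the other hand, $\Psi_i(\bar x)\le\Phi_i(\bar x)\le b_i$ for all $i$. Hence $\bar x$ minimizes $\Theta$, and $\Psi_i(\bar x)=\Phi_i(\bar x)=b_i$ whenever $\mu_i>0$. For these $i$, we have $\partial\Psi_i(\bar x)\subset\partial\Phi_i(\bar x)$. Proposition 2.2(ii) yields
$$0\in\sum_{i:\ \mu_i>0}\mu_i\,\partial\Phi_i(\bar x)+N(\bar x;C)+\sum_{i=0}^mN(\bar x;D_i).$$

Substituting (2.1) gives the stated conditions with finitely many triples and subgradients $v_k$. Associate with each triple the vector $(v_k,1)\in\mathbb R^{n+1}$ if $i_k=0$, and $(v_k,0)$ otherwise. Carathéodory's theorem for cones reduces their weighted sum to at most $n+1$ terms. □

**Remark 4.1.** Several scenarios for one constraint must be allowed, even when the uncertainty sets are finite. Take $f_0(x,\xi)=-x_1$ and $f_1(x,\xi)=x_1+\xi x_2$ on $\mathbb R^2$, with $U_1=\{-1,1\}$, $b_1=0$, $C=\mathbb R^2$ and no perturbation. The origin is optimal, but $(1,0)$ is a multiple of neither $(1,1)$ nor $(1,-1)$. The one-scenario condition in [18, (4.5)] therefore needs a further hypothesis.

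## 5. Conclusions

Under (H1) and (H2), compactness of the uncertainty set in the maximum rule of [18] can be replaced by completeness together with a generic bounded Lipschitz perturbation. On closed bounded subsets of a Hilbert space, quadratic perturbations suffice. For linear perturbations on closed bounded subsets of $\ell_r$, the rule is guaranteed at points of curved dimension $d$ exactly when $d(r-1)<2$.

For general Banach spaces, Theorem 2.2 gives only sufficient conditions. We leave open the characterization, for a given $d\ge1$, of all the spaces in which its conclusion holds.
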